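# Dynamic Benchmark Targeting with Few Linear Scores

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker with discount factor $\delta$ wants to do nearly as well as each of $n$ benchmarks from every period onward. Schlag and Zapechelnyuk (2017) give rules with error of order $((1-\delta)\ln n)^{1/3}$. We study rules that respond arbitrarily to $d$ weighted sums of each benchmark's past payoffs, with weights fixed in advance, and averages of such rules. For payoffs ranging over $[0,1]$ and $(1-\delta)\ln n\le 1$, we determine the smallest worst-case error in this class up to absolute constants, jointly in $d$, $n$ and $\delta$. For fixed $d$ and $n$, it is $(1-\delta)^{(2^d-1)/(2^{d+1}-1)}$ times an explicit power of a logarithm. The rules of Schlag and Zapechelnyuk have $d=1$, where their rate cannot be improved. A second sum raises the exponent to $3/7$. The number of sums needed to match unrestricted rules within a constant factor is $\log_2\ln\frac{1}{(1-\delta)\ln n}+O(1)$.

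*Keywords:* dynamic consistency, expert advice, recency, linear statistics, lower bounds.

*JEL classification numbers:* C44, D81, D83

## 1 Introduction

This paper is about decision makers who judge their options by weighted sums of past results.

How much does a pension fund lose by comparing managers on a single trailing return?

Would it gain from a better choice of weights, or from averaging its decisions over many windows?

Would it gain from reading a short record and a long record side by side?

We ask these questions in the model of Schlag and Zapechelnyuk (2017), henceforth SZ. A decision maker combines the advice of $n$ benchmarks. Her *error* is the largest shortfall of her discounted future payoff relative to a benchmark, over all environments and all starting periods. SZ propose a rule that averages logit choices over windows of different lengths. They also analyze periodic restarts and exponential decay. All three analyses give an error of order $((1-\delta)\ln n)^{1/3}$, and SZ leave open whether the bounds are tight.

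We show that the cube root has a common cause. Call a weighted sum of a benchmark's past payoffs a *score*. Each of these rules responds to one score per benchmark, or is an average of such responses. When payoffs range over $[0,1]$, no rule of this kind improves on the SZ bound by more than a constant factor. This holds even if the weights are negative or depend on the date, and even if the response is discontinuous or nonmonotone. The essential restriction is that the weights do not depend on the observed payoffs.

We then find the value of every further score. With $d$ scores read jointly, the best exponent of $1-\delta$ is
$$\frac{2^d-1}{2^{d+1}-1}=\frac13,\ \frac37,\ \frac7{15},\ \frac{15}{31},\ \dots$$
For $d\ge2$ a logarithmic factor also appears. Our upper and lower bounds agree on this factor and on the dependence on $n$, with constants that do not depend on $d$. The upper bound is attained with $d$ unweighted running totals. The constants are crude, so the results concern rates and do not improve the numerical guarantees tabulated by SZ.

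**Related Literature.** Unrestricted rules are known to beat the cube root. The fixed-share rule of Herbster and Warmuth (1998), as analyzed by Cesa-Bianchi et al. (2012), has error $O\big(\sqrt{(1-\delta)\ln(n/(1-\delta))}\big)$. It stores one number per benchmark but updates it nonlinearly. The obstacle we identify is therefore linearity rather than storage. Our contribution is the sharp tradeoff between the cube root and the square root, which to our knowledge is new.

The closest lower bounds concern bounded recall. Zapechelnyuk (2008) and Schneider and Vodrahalli (2024) show that natural rules based on one fixed, equally weighted window have regret bounded away from zero. The latter also find the optimal long-run regret for a given length of recall. We leave recall and weights unrestricted and limit the number of scores.

Restarts at several time scales are standard in work on adaptive regret (Hazan and Seshadhri, 2009; Daniely et al., 2015), and Lu and Hazan (2022) use doubly logarithmically many. Those methods track the realized performance of their subroutines, which is not a linear score. Our rule borrows potentials with several learning rates from Gaillard et al. (2014) and Koolen and van Erven (2015). The idea of conceding very little to a default strategy comes from Even-Dar et al. (2008) and Kapralov and Panigrahy (2011). The additional step here is to make the whole rule a function of $d$ scores.

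The same exponents, and a similar grid of time scales, occur in stochastic bandits with $d+1$ batches (Perchet et al., 2016; Gao et al., 2019). Our decision maker, however, sees all payoffs and can revise her action every period. Estimators that are themselves linear in the data are known to adapt poorly to jumps (Donoho and Johnstone, 1998; Baby and Wang, 2019), whereas we allow any nonlinear response to the scores. Our logarithmic factor has the same source as the price of adaptation in Lepski (1990) and Brown and Low (1996). Adding noise to limit what linear measurements reveal is a familiar device in sketching (e.g., Price and Woodruff, 2012).

## 2 Example

The following heuristic explains the exponents. It is not used in the proofs.

A fund divides its money between two managers. Its effective horizon is $T=1/(1-\delta)$ and it aims at error $\varepsilon$. At an unknown date, one manager gains an average advantage of $\Delta$ per period. Ignoring this for $L$ periods costs about $\Delta L/T$, so the fund has about $\varepsilon T/\Delta$ periods in which to react.

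A total over the last $m$ periods reveals the advantage only if $\Delta$ exceeds the noise level $m^{-1/2}$. It also takes $m$ periods to shed the data from before the change. So this total is useful for advantages in the range
$$m^{-1/2}\lesssim\Delta\lesssim \varepsilon T/m .$$
The fund must handle every $\Delta$ between $\varepsilon$ and $1$.

With one total, this requires $\varepsilon^{-2}\lesssim m\lesssim\varepsilon T$, so $\varepsilon\gtrsim T^{-1/3}$. With two, the fund can assign small advantages to a long window $m_1=\varepsilon^{-2}$ and large ones to a short window $m_2=\varepsilon T$. The two ranges meet when $m_2^{-1/2}=\varepsilon T/m_1$, that is, when $\varepsilon=T^{-3/7}$.

Two questions remain. The fund needs a guarantee against all payoff sequences, including those designed to make the short window mislead it. And cleverly chosen weights might let one score cover several ranges. Sections 3 and 4 settle these in turn.

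## 3 Benchmark Targeting with Scores

### 3.1 Model

Periods are $t=0,1,2,\dots$ There are $n\ge2$ benchmarks, and benchmark $i$ earns $x_t(i)\in[0,1]$ in period $t$. The sequence $x=(x_t)$ is arbitrary. A *rule* $p$ chooses a probability vector $p_t\in\mathbb R^n$ as a Borel function of $x_0,\dots,x_{t-1}$. Its *regret* to $i$ in period $t$ is $x_t(i)-p_t\cdot x_t$, and its *error* is
$$\varepsilon(p)=\sup_{x,\,t_0,\,i}\ (1-\delta)\sum_{t\ge t_0}\delta^{t-t_0}\big(x_t(i)-p_t\cdot x_t\big).\tag{1}$$

This is the worst case of the SZ model. There, utility is concave in the action, so combining the recommended actions with weights $p_t$ earns at least $p_t\cdot x_t$. Equality holds when actions are probability vectors, states are payoff vectors, utility is their inner product, and the benchmarks recommend the unit vectors.

Write $x_{<t}(i)\in\mathbb R^t$ for the past payoffs of benchmark $i$.

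**Definition 1.** A rule is a *pure $d$-score rule* if, for every $t$,
$$p_t=\sigma_t\big(W_{t,1}\,x_{<t}(1),\dots,W_{t,n}\,x_{<t}(n)\big)\tag{2}$$
for some real $d\times t$ matrices $W_{t,i}$ and some Borel map $\sigma_t$ into the probability vectors. It is a *$d$-score rule* if each $p_t$ is a convex combination of finitely many expressions of the form (2).

The matrices, the maps and the coefficients of the combination may depend on $t$, $n$ and $\delta$, but not on the payoffs. There is no bound on the number of terms in the combination. Thus $d$ counts the scores per benchmark that can be read *jointly*.

Throughout, let
$$T=\frac1{1-\delta},\qquad \tau=\frac{T}{\ln n},$$
and assume $\tau\ge1$. For $d\ge1$, the rate in our theorems is
$$\rho_d=\tau^{-\frac{2^d-1}{2^{d+1}-1}}\left(1+\frac{\ln\tau}{2^d\ln n}\right)^{\frac{2^{d-1}-1}{2^{d+1}-1}}.\tag{3}$$
In particular, $\rho_1=((1-\delta)\ln n)^{1/3}$.

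### 3.2 Decision Rule

Choose positive integers $m_1\ge\dots\ge m_d$, each a multiple of the next. Score $k$ is a running total that is reset every $m_k$ periods:
$$t_k=m_k\lfloor t/m_k\rfloor,\qquad S_{k,t}(i)=\sum_{t_k\le s<t}x_s(i).$$
Give it the mass and the sensitivity
$$q_k=2^{1-k}\,\frac{m_k}{m_1},\qquad \eta_k=\sqrt{\frac{\ln(2n/q_k)}{m_k}}.\tag{4}$$
Short scores have little mass and high sensitivity, so they matter only when their evidence is strong.

We would like to compare each score with the decision maker's own earnings since the last reset. Her earnings are not a function of the scores, so we replace them by a notional account $V_t$ that is. Let
$$F_{k,t,i}(v)=\frac{q_k}{n}\exp\Big(\eta_k\big(S_{k,t}(i)-v+V_{t_k}\big)-\eta_k^2(t-t_k)\Big).$$
Set $V_t=0$ if $t$ is a multiple of $m_1$. Otherwise, let $V_t$ be the solution $v$ of
$$\sum_{k:\,t_k<t}\ \sum_{i=1}^nF_{k,t,i}(v)=\sum_{k:\,t_k<t}q_k.\tag{5}$$
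The left side decreases strictly from infinity to zero, so the solution exists and is unique. The *nested-restart rule* chooses
$$p_t(i)\ \text{ proportional to }\ \sum_{k=1}^d\eta_kF_{k,t,i}(V_t).$$

**Proposition 1.** *The nested-restart rule is a pure $d$-score rule. If $m_1\le T$ and $\eta_d\le1/2$, then*
$$\varepsilon(p)\le5\eta_1+\frac1T\Big(m_d+2\sum_{k=2}^d\eta_km_{k-1}\Big).\tag{6}$$

The first term is the permanent cost of noise. The others are the cost of recovering from an unfavorable history. The decision maker is unprotected for at most $m_d$ periods. After that, each score protects her until the next longer one is reset. Balancing these terms gives our first theorem.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $d\ge1$, $n\ge2$ and $\delta$ with $\tau\ge1$, some pure $d$-score rule has error at most $C\rho_d$.*

Appendices A.1–A.3 prove both statements.

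### 3.3 Comparison with Earlier Rules

SZ discuss four rules besides their main one. These apply a logit response to the total of all past payoffs, a fixed window, a periodically reset total, and an exponentially discounted total. All four are pure one-score rules. Their main rule averages logit responses to windows of lengths $0,\dots,m-1$. It computes many sums, but each term of the average reads only one per benchmark. It is therefore also a one-score rule.

Table 1 shows the gain from reading more scores jointly.

| Scores | Error for fixed $n$ as $T\to\infty$ |
|---|---|
| 1 (the SZ bounds) | $T^{-1/3}$ |
| 2 | $T^{-3/7}(\ln T)^{1/7}$ |
| 3 | $T^{-7/15}(\ln T)^{1/5}$ |
| 4 | $T^{-15/31}(\ln T)^{7/31}$ |
| $\lceil\log_2\ln T\rceil$ | $T^{-1/2}$ |

Table 1: Rates given by Theorem 1, up to constant factors.

## 4 The Role of the Number of Scores

None of these rates can be improved by other weights, other responses or averaging.

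**Theorem 2.** *There is an absolute constant $c\in(0,1)$ such that, for all $d\ge1$, $n\ge2$ and $\delta$ with $\tau\ge1$, every $d$-score rule has error at least $c\rho_d$. Moreover, every rule has error at least $\tau^{-1/2}/400$.*

Appendix A.4 contains the proof. The second claim is a version of the classical lower bound for expert advice (see Cesa-Bianchi and Lugosi, 2006) and is included for completeness.

The idea is to test the rule at $d+1$ time scales. At each scale, a benchmark that has been doing badly suddenly becomes the best. The $d+1$ improvements move its $d$ scores in linearly dependent directions. So one of them can be imitated by a combination of the others.

We choose this scale so that the imitation needs only small changes at the longer scales. Those changes are hidden by slow random drift in the environment. The changes at the shorter scales involve few periods and are hidden by noise. The rule must then either miss the improvement or too often follow benchmarks that have not improved. The environments do not depend on the rule, which is why the argument also covers averages of rules.

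The logarithm in (3) reflects the unequal costs of the two mistakes. A missed improvement is costly for a limited time, while false alarms recur over the whole horizon. Short scores must therefore be held to a stricter standard of evidence.

Taking $d=1$ shows that Theorem 1 and Propositions 1 and 2 of SZ are tight up to constant factors in both $n$ and $\delta$, however those rules are tuned. At the other end of the range we obtain the following.

**Corollary 1.** *Let $\tau\ge3$. With $\lceil\log_2\ln\tau\rceil$ scores, a pure rule attains error at most $3C\tau^{-1/2}$. Conversely, if a $d$-score rule has error at most $M\tau^{-1/2}$, where $M\ge1$, then*
$$d\ge\log_2\ln\tau-\log_2\big(4\ln(M/c)\big).$$

This follows from the two theorems and inequality (10) below.

## 5 Extensions

**Rules without a calendar.** The averaging device of SZ removes the dependence of our rule on the date. For each $a=0,\dots,m_1-1$, run the nested-restart rule on the payoff sequence preceded by $a$ periods of zeros, and average the resulting choices. Each copy satisfies (6), so the average does too. The average is a $d$-score rule that applies the same function in every period to the last $m_1-1$ payoff vectors. For $d=1$ it is the main rule of SZ with parameters $(m_1,\eta_1)$.

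**Rolling horizons.** Let $T\ge\max\{2,\ln n\}$ be an integer, and replace the discounted average in (1) by the plain average over the next $T$ periods. Both theorems continue to hold. For the upper bound, take $N=T$ in (9). The lower bound uses discounting only in Lemma 1, which needs the first $T$ periods to have weight at least $1/(3T)$ each.

**Finite payoff sets.** The first claim of Theorem 2 does not extend to payoffs confined to a known finite set. With payoffs in $\{0,1\}$, for instance, the single score $\sum_{s<t}2^{-s}x_s(i)$ encodes the whole history, so every rule is a one-score rule. Some restriction on the weights or the response would be needed there.

## 6 Conclusion

The cube-root error in dynamic benchmark targeting is the price of reading one linear score at a time. Within that class, reweighting and averaging can change only the constant. Each additional score read jointly removes about half of the remaining gap between the exponent and $1/2$.

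We have not found the best leading constants. We also leave open whether the rate $\rho_d$ can be attained for $d\ge2$ by a time-independent response to $d$ exponentially discounted totals.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

*Step 1: the rule uses $d$ scores.* The scores at date $t_k$ are linear functions of those at date $t$. Indeed, $S_{j,t_k}=S_{j,t}-S_{k,t}$ for $j<k$, and $S_{j,t_k}=0$ for $j\ge k$. By (5) and induction on $t$, the numbers $V_{t_1},\dots,V_{t_d}$ and $V_t$ are continuous functions of $(S_{1,t},\dots,S_{d,t})$. Hence so is $p_t$.

*Step 2: one period.* By (4), we have $q_1=1$, $Q:=\sum_kq_k\le2$ and $\eta_1\le\dots\le\eta_d\le1/2$. If $t_k=t$, then $\sum_iF_{k,t,i}(V_t)=q_k$. Together with (5), this gives $\sum_{k,i}F_{k,t,i}(V_t)=Q$ for every $t$.

Let $g_t=p_t\cdot x_t$ and
$$F^+_{k,t,i}=F_{k,t,i}(V_t)\exp\big(\eta_k(x_t(i)-g_t)-\eta_k^2\big).$$
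Since $e^{y-y^2}\le1+y$ for $y\ge-1/2$, and $|x_t(i)-g_t|\le1$,
$$\sum_{k,i}F^+_{k,t,i}\le Q+\sum_i(x_t(i)-g_t)\sum_k\eta_kF_{k,t,i}(V_t)=Q.\tag{7}$$
The equality holds by the definition of $p_t$.

*Step 3: the notional account.* Suppose $t+1$ is not a multiple of $m_1$. Let $K$ be the set of $k$ for which $m_k$ does not divide $t+1$, and let $u=\sum_{k\notin K}q_k$. Since $1\in K$, we have $Q-u\ge1$.

For $k\in K$ we have $F_{k,t+1,i}(V_t+g_t)=F^+_{k,t,i}$. Using (7) and $\eta_k\ge\eta_1$,
$$\sum_{k\in K}\sum_iF_{k,t+1,i}\big(V_t+g_t+u/\eta_1\big)\le e^{-u}Q\le e^{-u}(1+u)(Q-u)\le Q-u.$$
Comparing with (5) at date $t+1$ yields
$$V_{t+1}\le V_t+g_t+\frac1{\eta_1}\sum_{k:\ m_k\mid t+1}q_k.\tag{8}$$

*Step 4: regret within a block.* Call the $m_k$ periods between two resets of score $k$ a *$k$-block*. Let $\{a,\dots,t\}$ be an initial segment of a $k$-block, with length $l$. By (7), $F^+_{k,t,i}\le2$. Taking logarithms,
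$$\sum_{s=a}^tx_s(i)-(V_t+g_t-V_a)\le\frac{\ln(2n/q_k)}{\eta_k}+\eta_kl\le2\eta_km_k.$$
The set $\{a+1,\dots,t\}$ contains no multiple of $m_j$ for $j\le k$, and at most $l/m_j$ multiples for $j>k$. Summing (8) gives
$$V_t+g_t-V_a-\sum_{s=a}^tg_s\le\frac l{\eta_1}\sum_{j\ge2}\frac{q_j}{m_j}\le\frac{l}{\eta_1m_1}\le\eta_1l,$$
because $\eta_1^2m_1=\ln(2n)\ge1$. So the total regret to $i$ on the segment is at most $2\eta_km_k+\eta_1l$.

*Step 5: an arbitrary start.* Partition the periods from $t_0$ onward as follows. First come fewer than $m_d$ periods, up to a multiple of $m_d$. Then, for $k=d,\dots,2$, come at most $m_{k-1}/m_k$ many $k$-blocks, up to a multiple of $m_{k-1}$. The rest are $1$-blocks, of which the first $N$ periods meet at most $N/m_1+1$.

By Step 4, the total regret $R_N$ to $i$ over the first $N$ periods satisfies
$$R_N\le m_d+2\sum_{k=2}^d\eta_km_{k-1}+2\eta_1m_1+3\eta_1N.\tag{9}$$
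The discounted regret in (1) equals $\sum_{N\ge1}w_NR_N$, where $w_N=(1-\delta)^2\delta^{N-1}$. Since $\sum w_N=1/T$, $\sum Nw_N=1$ and $m_1\le T$, we obtain (6). ∎

### A.2 A Grid of Time Scales

Write $D=2^d$, $\rho=\rho_d$ and $\lambda=1+\ln\tau/(D\ln n)$. Then $\rho\sqrt\tau=\tau^{1/(4D-2)}\lambda^{(D-2)/(4D-2)}$. Using $1\le\lambda\le\tau^{1/(D\ln2)}$, we get
$$\tau^{1/(4D)}\le\rho_d\sqrt\tau\le\tau^{1/D}.\tag{10}$$

Call $d$ *moderate* if $\ln\tau\ge50D$. For moderate $d$, define
$$G=(\tau\lambda^{-3/2})^{1/(2D-1)},\qquad r_0=1,\qquad r_k=\sqrt\lambda\,G^{2^k-1}\quad(1\le k\le d).$$
Here $\tau\ge e^{100}$, so $\lambda^3\le(1+\ln\tau)^3\le\tau$. Hence $\frac{\ln\tau}{4D}\le\ln G\le\frac{\ln\tau}{D}$, and therefore
$$G\ge2^{15},\qquad \ln n+\ln G\le\lambda\ln n\le\ln n+4\ln G.\tag{11}$$
Direct substitution gives
$$\rho r_d=1,\qquad \rho^2\tau=G\sqrt\lambda,\qquad T\rho=\lambda G^D\ln n\ge8^d,$$
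and, for $0\le k<d$,
$$\frac{r_{k+1}}{r_k}\ge G^{2^k},\qquad \frac{\rho^2\tau\,r_k^2}{r_{k+1}}=\begin{cases}1,&k=0,\\ \lambda,&k\ge1.\end{cases}\tag{12}$$

### A.3 Proof of Theorem 1

Suppose first that $d$ is moderate. Let $m_k$ be the largest power of two not exceeding $T/(8^kr_k)$. This quantity is at least $T\rho/8^d\ge1$, so $m_k$ is an integer. We claim that
$$\eta_k\le2\cdot4^k\rho\,r_{k-1}\qquad(1\le k\le d).$$

For $k=1$, we have $\eta_1^2\le(2\ln n)\,16r_1/T=32\rho^2$. For $k\ge2$,
$$2n/q_k=2^knm_1/m_k\le n\,16^kG^{2^k}\le nG^{2^{k+1}}.$$
So $\ln(2n/q_k)\le2^{k+1}\lambda\ln n$ by (11). Then (12) gives
$$\eta_k^2\le4\cdot16^k\lambda r_k/\tau=4\cdot16^k\rho^2r_{k-1}^2,$$
which proves the claim.

In particular, $\eta_d\le2\cdot4^dr_{d-1}/r_d\le2(4/G)^d\le1/2$. Proposition 1 now yields
$$\varepsilon(p)\le40\rho+\rho+2\sum_{k\ge2}16\cdot2^{-k}\rho\le57\rho.$$

Now suppose $d$ is not moderate. By (10), $\rho_d\ge\tau^{-1/2}$. If $\ln\tau<100$, the trivial bound $\varepsilon(p)\le1$ suffices. Otherwise there is $d'$ with $1\le d'<d$ and $50\cdot2^{d'}\le\ln\tau<100\cdot2^{d'}$. The rule constructed for $d'$ is also a pure $d$-score rule. By (10), its error is at most $57\rho_{d'}\le57e^{100}\rho_d$. ∎

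### A.4 Proof of Theorem 2

Fix a rule with error $\varepsilon$. The bound (1) holds for every payoff sequence, so it also holds in expectation for random sequences.

A *payoff with bias* $\mu\in[-\frac12,\frac12]$ is the random variable
$$\tfrac12+\tfrac14(\beta+\zeta),$$
where $\beta\in\{-1,1\}$ has mean $\mu$, and $\zeta$ is independent of $\beta$ with density $\cos^2(\pi z/2)$ on $[-1,1]$. It lies in $[0,1]$ and has mean $\frac12+\frac\mu4$. For a vector $\mu$ of biases, $X^\mu$ denotes a vector of independent payoffs with those biases. We write $|\cdot|$ for the Euclidean norm.

In all environments below, benchmark $n$ always pays $\frac12$, and we say that it has bias zero. The biases of the other benchmarks are drawn first. Given the biases, all payoffs are independent.

**Lemma 1.** *Let $I$ be a fixed interval of at most $T$ periods. Suppose that throughout $I$ the bias of benchmark $i$ exceeds every other bias by at least $\Delta>0$, and that all payoffs equal $\frac12$ after $I$. Then*
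$$\sum_{t\in I}\mathbb E[1-p_t(i)]\le12T\varepsilon/\Delta.$$

*Proof.* Given the biases and the past, the expected regret to $i$ in period $t\in I$ is at least $(1-p_t(i))\Delta/4$. After $I$ it is zero. Apply (1) from the first period of $I$, and use $\delta^{T-1}\ge1/e>1/3$. □

The second part of the next lemma says that, for small biases, the distribution of a few scores is almost determined by their means.

**Lemma 2.** *Let $0<b\le\frac12$ and $\mu,\mu'\in[-b,b]^t$.*

*(i) For every Borel $\psi:\mathbb R^t\to[0,1]$,*
$$\mathbb E\psi(X^{\mu})\le e^{|\mu-\mu'|^2}\sqrt{\mathbb E\psi(X^{\mu'})}.$$

*(ii) If $W$ is a $d\times t$ matrix and $W\mu=W\mu'$, then for every Borel $\phi:\mathbb R^d\to[0,1]$,*
$$\big|\mathbb E\phi(WX^\mu)-\mathbb E\phi(WX^{\mu'})\big|\le\pi\sqrt{db}.$$

*Proof.* (i) Under $\mu'$, the likelihood ratio of the sign vectors has second moment
$$\prod_s\Big(1+\frac{(\mu_s-\mu'_s)^2}{1-(\mu'_s)^2}\Big)\le e^{2|\mu-\mu'|^2}.$$
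Apply the Cauchy–Schwarz inequality and $\psi^2\le\psi$.

(ii) Let $f$ be the joint density of $\zeta=(\zeta_s)_{s<t}$. It is continuously differentiable. The coordinates of $\nabla\ln f(\zeta)$ are independent, with mean zero and variance $\pi^2$. So for any fixed $y\in\mathbb R^t$, the total variation distance between $\zeta+y$ and $\zeta$ is at most
$$\tfrac12\int|y\cdot\nabla f|\le\tfrac\pi2|y|.$$

Couple sign vectors $\beta$ and $\beta'$ with means $\mu$ and $\mu'$, independently across coordinates and independently of $\zeta$, so that $\Pr(\beta_s\ne\beta'_s)=|\mu_s-\mu'_s|/2\le b$. Let $Y=\beta-\beta'$, and let $P$ be the orthogonal projection onto the row space of $W$. Since $P\,\mathbb EY=0$ and $P$ has trace at most $d$,
$$\mathbb E|PY|^2=\sum_sP_{ss}\operatorname{Var}(Y_s)\le4bd.$$
Also, $W=WP$ implies $W(\beta+\zeta)=W(\beta'+\zeta+PY)$. Condition on both sign vectors and apply the translation bound with $y=PY$. The two expectations differ by at most $\frac\pi2\mathbb E|PY|\le\pi\sqrt{db}$. □

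**Unrestricted rules.** Let $L=\lfloor T\rfloor>T/2$ and $\Delta=\tau^{-1/2}/4$. In environment $\mathcal A$, every $i<n$ has bias $-\Delta$ in the first $L$ periods. Environment $\mathcal B_i$ is the same except that $i$ has bias $\Delta$. In both, all later payoffs are $\frac12$.

Let $\langle\cdot\rangle$ denote the average over $t<L$ and $i<n$. Lemma 1, applied to benchmark $n$ in $\mathcal A$ and to benchmark $i$ in $\mathcal B_i$, gives
$$\langle\mathbb E_{\mathcal A}p_t(i)\rangle\le\frac{48\varepsilon}{n\Delta},\qquad\langle1-\mathbb E_{\mathcal B_i}p_t(i)\rangle\le\frac{24\varepsilon}\Delta.$$
Since $4\Delta^2T=\frac14\ln n$, Lemma 2(i) gives $\mathbb E_{\mathcal B_i}p_t(i)\le n^{1/4}\sqrt{\mathbb E_{\mathcal A}p_t(i)}$. By Jensen's inequality,
$$1\le24\varepsilon/\Delta+\sqrt{48\varepsilon/\Delta},$$
so $\varepsilon\ge\Delta/100$. This proves the second claim of the theorem. By (10), it also proves the first claim when $d$ is not moderate.

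**Rules with $d$ scores.** From now on, $d$ is moderate and the rule is a $d$-score rule.

*Step 1: scales.* Let $\gamma=2^{-12}$. For $0\le k\le d$, let $L_k$ be the largest power of two not exceeding $4^kT/r_k$, and let
$$\Delta_k=\gamma2^{-k}\rho\,r_k.$$
Put $L_{d+1}=0$. By Appendix A.2, $T/2<L_0\le T$ and $L_d\ge1$. Moreover,
$$L_k\ge2^{12}L_{k+1},\qquad 32^{d-k}\Delta_k\le\Delta_d=\gamma2^{-d}.\tag{13}$$
For each $j$, partition $\{0,\dots,L_0-1\}$ into consecutive *$j$-intervals* of length $L_j$. These partitions are nested. Let $I_j(t)$ be the $j$-interval containing $t$.

*Step 2: environments.* Fix $k\in\{0,\dots,d\}$. In environment $\mathcal A_k$, draw independent variables $\theta_{i,I}$, uniform on $[-1,1]$, for each $i<n$ and each $j$-interval $I$ with $j\le k$. In period $s<L_0$, benchmark $i$ has bias
$$\Delta_k\Big(-3+\sum_{j=0}^k2^{j-k}\,\theta_{i,I_j(s)}\Big)\in[-5\Delta_k,-\Delta_k].$$
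From period $L_0$ on, all payoffs are $\frac12$.

For $i<n$ and a $k$-interval $I$, environment $\mathcal B_{k,i,I}$ differs from $\mathcal A_k$ in three ways:

- The $k$ variables $\theta_{i,I'}$ with $I'\supsetneq I$ are uniform on $[-\frac12,\frac12]$.
- During $I$, the bias of $i$ is raised by $6\Delta_k$, so it lies in $[\Delta_k,5\Delta_k]$.
- After $I$, all payoffs are $\frac12$.

Given $t$ and $i$, abbreviate $\mathcal B_{k,i,I_k(t)}$ to $\mathcal B_k$. Let $\langle\cdot\rangle$ now denote the average over $t<L_0$ and $i<n$. Apply Lemma 1 to benchmark $n$ in $\mathcal A_k$, and to benchmark $i$ in each $\mathcal B_{k,i,I}$. This gives
$$\langle\mathbb E_{\mathcal A_k}p_t(i)\rangle\le\frac{48\varepsilon}{n\Delta_k},\qquad\langle1-\mathbb E_{\mathcal B_k}p_t(i)\rangle\le\frac{12T\varepsilon}{L_k\Delta_k}.\tag{14}$$

*Step 3: some scale is missed.* Fix $t<L_0$, $i<n$, and one term of the form (2) in the convex combination defining $p_t$. Let $W=W_{t,i}$, and let $\sigma$ be the weight this term puts on $i$. Set $H_k=\exp(2^{18}\Delta_k^2L_{k+1})$. We claim that for some $k\in\{0,\dots,d\}$,
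$$\mathbb E_{\mathcal B_k}\sigma\le\tfrac12+H_k\sqrt{2^k\,\mathbb E_{\mathcal A_k}\sigma}.\tag{15}$$

Let $v_j\in\mathbb R^t$ be the indicator of the periods of $I_j(t)$ before $t$. The $d+1$ vectors $Wv_0,\dots,Wv_d$ lie in $\mathbb R^d$, so $\sum_ja_jWv_j=0$ for some $a\ne0$. Choose $k$ to maximize $32^{-k}|a_k|$ and rescale so that $a_k=1$. Then
$$|a_j|\le32^{j-k}\quad\text{for all }j.$$

Let $\theta$ collect the variables $\theta_{i,I}$ of benchmark $i$. Let $\nu(\theta)\in\mathbb R^t$ be its past biases in $\mathcal A_k$. In $\mathcal B_k$, its past biases are $\mu(\theta)=\nu(\theta)+6\Delta_kv_k$.

Obtain $\theta'$ from $\theta$ by subtracting $6\cdot2^{k-j}a_j$ from $\theta_{i,I_j(t)}$ for each $j<k$. Put $h=-6\Delta_k\sum_{j>k}a_jv_j$. Then $\nu(\theta')=\nu(\theta)-6\Delta_k\sum_{j<k}a_jv_j$, and the linear dependence gives
$$W\mu(\theta)=W\big(\nu(\theta')+h\big).\tag{16}$$

Each of the $k$ shifts in $\theta'$ has size at most $6\cdot16^{j-k}\le3/8$. So when $\theta$ is drawn as in $\mathcal B_k$, all coordinates of $\theta'$ stay in $[-1,1]$. The law of $\theta'$ then has density at most $2^k$ relative to the law of $\theta$ in $\mathcal A_k$.

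By (13),
$$|h|\le6\Delta_k\sum_{j>k}32^{j-k}\sqrt{L_j}\le384\,\Delta_k\sqrt{L_{k+1}},$$
$$\max_s|h_s|\le7\cdot32^{d-k}\Delta_k\le7\Delta_d.$$
Thus $e^{|h|^2}\le H_k$. The coordinates of $\mu(\theta)$, $\nu(\theta')$ and $\nu(\theta')+h$ all lie in $[-b,b]$ with $b=12\Delta_d$, and $\pi\sqrt{db}\le\pi\sqrt{6\gamma}<\frac12$.

The payoffs of the other benchmarks before $t$ are independent of those of $i$, and they have the same law in $\mathcal A_k$ and $\mathcal B_k$. Integrating them out of $\sigma$ gives the same function $\phi:\mathbb R^d\to[0,1]$ of the scores of $i$ in both environments. By (16) and Lemma 2, using part (ii) and then part (i),
$$\mathbb E\phi\big(WX^{\mu(\theta)}\big)\le\tfrac12+\mathbb E\phi\big(WX^{\nu(\theta')+h}\big)\le\tfrac12+H_k\sqrt{\mathbb E\phi\big(WX^{\nu(\theta')}\big)}.$$
Average over $\theta$ drawn as in $\mathcal B_k$. Jensen's inequality and the density bound give (15).

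*Step 4: averaging.* By (15), for every $t$, $i$ and term $\sigma$,
$$\tfrac12\le\sum_{k=0}^d\Big(1-\mathbb E_{\mathcal B_k}\sigma+H_k\sqrt{2^k\,\mathbb E_{\mathcal A_k}\sigma}\Big),$$
since all summands are nonnegative. Average over the terms of the convex combination, and then over $t$ and $i$. Jensen's inequality and (14) yield
$$\frac12\le\sum_{k=0}^d\left(\frac{12T\varepsilon}{L_k\Delta_k}+\sqrt{\frac{48\cdot2^kH_k^2\,\varepsilon}{n\Delta_k}}\right).\tag{17}$$

*Step 5: evaluation.* Put $z=48\varepsilon/(\gamma\rho)$. Since $L_k\Delta_k\ge\gamma2^{k-1}T\rho$, the first term of the $k$th summand in (17) is at most $2^{-k-1}z$.

For $k<d$, we have
$$\ln H_k^2\le2^{19}\cdot4\gamma^2\,\frac{\rho^2Tr_k^2}{r_{k+1}}=\frac{\ln n}8\cdot\frac{\rho^2\tau r_k^2}{r_{k+1}}.$$
By (11) and (12), $H_0^2\le n$ and $H_k^2\le n\sqrt G$ for $1\le k<d$. Also $H_d=1$. So $H_k^2\le nG^{k/2}$ for every $k$.

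As $r_k\ge G^k$, the expression under the square root in (17) is at most
$$z\,4^kG^{k/2}/r_k\le z\,(4/\sqrt G)^k\le4^{-k}z.$$
Therefore $\frac12\le z+2\sqrt z$, which forces $z\ge1/25$. That is, $\varepsilon\ge\gamma\rho_d/1200$. ∎
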